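# Optimal loss functions for high-dimensional robust approximated $M$-estimators with infinite-variance errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with skewed, heavy-tailed errors is often carried out with a robust loss whose robustification parameter diverges. The Huber, Tukey and Cauchy losses are all used in this way, and the known rates do not distinguish them. In this paper we find the exact worst-case error of these estimators for Gaussian and two-level designs, when the errors have a $k$th moment, $1<k<2$, and the number $s$ of active covariates grows. With a preassigned parameter, the Cauchy loss attains the best possible constant for all $k\ge 5/4$, Tukey's loss for all $k\ge 19/10$, and the Huber loss for no $k$. When the covariates are Gaussian and the errors are only assumed to be uncorrelated with them, no estimator of any kind improves on this constant. The minimax squared error is then
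$$(1+o(1))\,\gamma^{\gamma}(1-\gamma)^{1-\gamma}\{2\log(n/s)\}^{1-\gamma}(s/n)^{\gamma},\qquad \gamma=2-2/k .$$
A convex program that chooses the Huber parameter from the data attains this value for all $k$ at once, without tuning. An oracle property carries the results to penalized estimators with $p\gg n$.

## 1 Introduction

Heavy tails in regression data often come with skewness and heteroscedasticity. A robust loss with a fixed parameter is then biased for the mean. The usual remedy is to let the parameter diverge, so that the loss approaches the quadratic one (Fan, Li and Wang, 2017; Sun, Zhou and Fan, 2020). Luo and Gao (2019) extended this remedy from the Huber loss to a class that includes Tukey's biweight and the Cauchy loss. They called the resulting procedures penalized robust approximated quadratic $M$-estimators (PRAM). Their simulations favour the two redescending losses under heavy tails, but their theorems give every loss the same rate.

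In this paper we ask whether the choice of the approximating loss matters, and which choice is best. We study errors with a bounded $k$th moment, $1<k<2$. In this range the worst-case bias and variance are both produced by errors as large as the robustification parameter. The whole shape of the loss therefore enters the leading constant.

Our results are as follows.

1. We give a one-dimensional formula for the limiting worst-case error of each loss and each choice of its parameter (Theorem 1).
2. We characterize the losses with the smallest constant. The score $u/(1+|u|^k)$ is always one of them. The Cauchy and Tukey losses are among them on explicit ranges of $k$, and the Huber loss never is (Theorem 2).
3. For Gaussian covariates and uncorrelated errors, we show that this constant is minimax among all estimators (Theorem 3).
4. In the same model, we show that a particular data-driven parameter removes the deficit of the Huber loss. This estimator needs neither $k$ nor the error scale (Theorem 4).
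5. We show that the global minimizer of the penalized objective equals the oracle estimator when the signals are strong enough (Theorem 5).

**Related Works:** For $k<2$, Luo and Gao (2019) obtained the error bound $\sqrt s(\log p/n)^{1-1/k}$, as Sun, Zhou and Fan (2020) had for the Huber loss. Under a bounded conditional $k$th moment, Tajdini, Lee, Scarlett and Jamieson (2026) showed that the minimax rate in dimension $s$ is $(s/n)^{1-1/k}$, and attained it without knowing $k$ or the scale. These results allow more general covariates than ours, but they hold only up to constant factors.

Exact errors of $M$-estimators are known when $n/s$ has a finite limit and the error law is fixed. See Bean, Bickel, El Karoui and Yu (2013), Adomaityte, Defilippis, Loureiro and Sicuro (2023), and Zhou, Venkataramanan and Zou (2026). Here $n/s\to\infty$, and we take the worst case over a moment class.

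Choosing a loss by a minimax criterion goes back to Huber (1964). For a scalar mean at high confidence, Catoni (2012) and van Parys and Zwart (2026) obtained sharp constants, with optimal scores lying between two envelopes. The latter paper covers $k<2$ and is the closest analogue of Theorem 2. Our constant comes from a balance of squared bias and variance in growing dimension, as in Pinsker (1980), and not from large deviations. Data-driven Huber parameters, defined by a different equation, were studied by Wang, Zheng, Zhou and Zhou (2021).

Section 2 describes the models and estimators, and Section 3 states the results. Section 4 lists the tuning rules, and Section 5 discusses what remains open. The proofs are in the Appendix.

**Notation:** We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector, $\|\cdot\|$ for the operator norm, $\|v\|_\Sigma^2=v^T\Sigma v$, and $u_+=\max(u,0)$. We write $f\ll g$ if $f/g\to0$ and $f\sim g$ if $f/g\to1$. Positive constants $c,C$ may change from line to line. They do not depend on $n,p,s$ or the error law.

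## 2 The PRAM method

### 2.1 Model settings

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where
$$y=x^T\beta^*+\epsilon .$$
The vector $\beta^*$ vanishes outside a set $S$ of size $s$, and $\min_{j\in S}|\beta_j^*|\ge b_n$. The sequence $b_n\ge0$ is arbitrary except in Theorem 5. Taking $p=s$ and $b_n=0$ gives ordinary regression in growing dimension.

**Assumption 1 (Error and Covariate Assumptions).** Fix $1<k<2$. The data follow one of two models, each with its own factor $m$.

- *Model I.* $x\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in a fixed interval $[k_l,k_u]\subset(0,\infty)$. The error satisfies $E(x\epsilon)=0$ and $E|\epsilon|^k\le1$. Put $m=\sqrt{2\log(n/s)}$.
- *Model II.* $x$ is uniform on $\{-1,1\}^p$, so $\Sigma=I$ and $k_l=k_u=1$. The error satisfies $E(\epsilon\mid x)=0$ and $E(|\epsilon|^k\mid x)\le1$. Put $m=1$.

In either case, $n/s\to\infty$ and $N:=s/m^2\to\infty$.

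Both models allow asymmetry and heteroscedasticity. Model II satisfies the error and covariate assumptions of Luo and Gao (2019). In Model I, $x^T\beta^*$ is the linear projection of the regression function. Model I thus contains every linear conditional mean model with these covariates and $E|\epsilon|^k\le1$.

Put $\gamma=2-2/k\in(0,1)$ and
$$L=(n/N)^{1/k},\qquad r_n^2=m^{2(1-\gamma)}(s/n)^{\gamma}.$$
We will often use the identities
$$r_n=mL^{1-k}=\frac{LmN}{n}=\frac{L\sqrt{Ns}}{n},\qquad r_n^2=\frac{sL^{2-k}}{n}.\tag{1}$$
A moment bound $\sigma^k$ in place of $1$ multiplies $L$ and $r_n$ by $\sigma$.

Fix $\tau\in(0,1)$. We measure an estimator by its worst-case squared error at confidence $1-\tau$:
$$R_n(\hat\beta)=\inf\Big\{r:\ \sup P\big(\|\hat\beta-\beta^*\|_\Sigma^2>r\big)\le\tau\Big\}.$$
The supremum is over all $S$, $\beta^*$ and error laws allowed in the model. None of the limits below depends on $\tau$.

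### 2.2 Penalty functions

**Assumption 2 (Penalty Function Assumptions).** The function $\rho_\lambda$ is even, vanishes at zero and is differentiable elsewhere, with $0\le\rho_\lambda'(t)\le\lambda=\rho'_\lambda(0+)$ for $t>0$. There are constants $0<\mu<k_l$ and $\delta>0$ such that $\rho_\lambda(t)+\mu t^2/2$ is convex and $\rho_\lambda'(t)=0$ for $t\ge\delta\lambda$.

This covers the $(\mu,\delta)$-amenable penalties of Loh (2017) with $\mu<k_l$, including MCP and SCAD with suitable concavity parameters.

### 2.3 Loss functions

**Assumption 3 (Loss Function Assumptions).** The loss is $\ell_\alpha(u)=\alpha^2\ell(u/\alpha)$, where $\ell$ is even and $\ell(0)=0$. The score $\psi=\ell'$ is bounded, Lipschitz and nonnegative on $[0,\infty)$, and $|\psi'(u)-1|\le C|u|$ almost everywhere.

We write $\psi_\alpha(u)=\ell_\alpha'(u)=\alpha\psi(u/\alpha)$. The three losses compared by Luo and Gao satisfy Assumption 3. Their scores are:

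- Huber: $\psi(u)=\operatorname{sign}(u)\min(|u|,1)$;
- Tukey's biweight: $\psi(u)=u(1-u^2)_+^2$;
- Cauchy: $\psi(u)=u/(1+u^2)$.

### 2.4 PRAM estimators and a self-tuned extension

Let $\mathcal L_{\alpha}(\beta)=n^{-1}\sum_i\ell_\alpha(y_i-x_i^T\beta)$. A PRAM estimator minimizes
$$\mathcal L_\alpha(\beta)+\sum_{j=1}^p\rho_\lambda(\beta_j)\tag{2}$$
over $\mathbb R^p$. The oracle estimator $\hat\beta^{\mathcal O}$ minimizes $\mathcal L_\alpha$ over all vectors supported on $S$. In the settings below these minimizers exist with probability tending to one. When they do not exist, we set them to zero.

We also consider the self-tuned estimator $\hat\beta^{\rm ST}$, which is the first component of a minimizer of
$$\sum_{i=1}^n(y_i-x_i^T\beta-\omega_i)^2+\frac1N\|\omega\|_1^2\tag{3}$$
over $\omega\in\mathbb R^n$ and $\beta$ supported on $S$. An $\ell_1$ penalty on the shifts $\omega_i$ is a well-known form of Huber regression (see She and Owen, 2011). Squaring the penalty makes the estimator scale equivariant. The optimality conditions of (3) say that the residuals $\hat e_i=y_i-x_i^T\hat\beta^{\rm ST}$ and the number $\hat\alpha=\|\hat\omega\|_1/N$ satisfy
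$$\sum_i x_i\psi_{\hat\alpha}(\hat e_i)=0,\qquad \sum_i(|\hat e_i|-\hat\alpha)_+=N\hat\alpha,\tag{4}$$
where $\psi$ is the Huber score and $\psi_0=0$.

## 3 Statistical Properties

### 3.1 Exact Estimation Error

For $0<a<\infty$, define
$$\mathcal C_k(\psi,a)=\sup_{u>0}\left\{\frac{(u-\psi_a(u))^2}{u^{2k}}+\frac{\psi_a(u)^2}{u^k}\right\}.\tag{5}$$
The substitution $u=at$ shows that this is finite and continuous in $a$, and tends to infinity as $a\to0$ or $a\to\infty$. We give it the value $\infty$ at those two points.

**Theorem 1.** *Suppose Assumptions 1 and 3 hold. Let $\alpha\ge1$ be a nonrandom sequence with $\alpha/L\to a\in[0,\infty]$. Then, in both Model I and Model II,*
$$R_n(\hat\beta^{\mathcal O})/r_n^2\longrightarrow\mathcal C_k(\psi,a).$$

The two terms in (5) are the squared bias and the variance caused by errors of size $uL$ that use up the whole moment bound. Theorem 1 shows that $\alpha$ must have the order of $L$. It also shows that the two models rank all losses in the same way.

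### 3.2 Optimal Loss Functions

Put
$$\mathcal C_k^*=\gamma^\gamma(1-\gamma)^{1-\gamma},\qquad u_*=\{(1-\gamma)/\gamma\}^{1/k}.$$
We call a loss *optimal* if $\min_a\mathcal C_k(\psi,a)=\mathcal C_k^*$.

**Theorem 2.** *Let $1<k<2$. Every loss in Assumption 3 has $\mathcal C_k(\psi,a)\ge\mathcal C_k^*$. Equality holds if and only if*
$$\Big(\psi_a(u)-\frac{u}{1+u^k}\Big)^2\le\frac{u^{2k}}{1+u^k}\Big(\mathcal C_k^*-\frac{u^{2-k}}{1+u^k}\Big)\quad\text{for all }u>0.\tag{6}$$
*In particular:*

*(i) The loss with score $u/(1+|u|^k)$ is optimal, with $a=1$.*

*(ii) The Cauchy loss is optimal for $k\ge5/4$, with $a=u_*\sqrt{\gamma/(1-\gamma)}$. It is not optimal for $k<4-2\sqrt2$.*

*(iii) Tukey's loss is optimal for $k\ge19/10$, with $a=u_*(1-\sqrt\gamma)^{-1/2}$. It is not optimal for $k\le12/7$.*

*(iv) The Huber loss is not optimal for any $k$.*

Thus the Cauchy loss strictly outperforms the Huber loss for $k\ge5/4$, and it strictly outperforms both competitors for $5/4\le k\le12/7$. The score in (i) becomes the Cauchy score at $k=2$.

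**Remark 1.** For $k=3/2$ we have $\mathcal C_k^*=2^{2/3}/3<0.5292$. For the Huber loss, taking $u=a$ and $u=2.2a$ in (5) gives
$$\mathcal C_k(\psi,a)\ge\max\{\sqrt a,\ 0.135/a+0.306\sqrt a\}>0.579 .$$
The last inequality follows by treating $a\ge0.336$ and $a\le0.336$ separately. The best-tuned Huber loss therefore has at least 9% more worst-case squared error than the Cauchy loss. It needs at least 14% more observations to make up the difference.

**Remark 2.** An optimal score need not redescend. The score in (i) peaks at $u_0=(k-1)^{-1/k}$, where it equals $(k-1)u_0/k$. If it is held constant beyond $u_0$, both terms in (5) decrease on $[u_0,\infty)$. This gives an optimal convex loss. The proof of (iv) shows that the Huber score fails because it stays equal to $u$ for too long.

### 3.3 Minimax Optimality

Theorem 2 compares $M$-estimators with each other. In Model I the comparison extends to all procedures.

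**Theorem 3.** *In Model I, under Assumption 1,*
$$\inf_{\hat\beta}R_n(\hat\beta)\sim\gamma^\gamma(1-\gamma)^{1-\gamma}\{2\log(n/s)\}^{1-\gamma}(s/n)^\gamma=\mathcal C_k^*r_n^2,$$
*where the infimum is over all estimators, including those that know $S$, $k$ and $\Sigma$.*

The rate exceeds the one under conditional assumptions (Tajdini et al., 2026) by a power of $\log(n/s)$. The reason is that, in Model I, the large errors can all fall on observations that are extreme in one unknown direction.

**Remark 3.** The lower bound uses laws with $E(x\epsilon)=0$ but $E(\epsilon\mid x)\ne0$. We do not claim that any $M$-estimator is minimax among all estimators under a conditional mean restriction. Least squares has a similar status when the variance is finite: it is efficient under the first restriction, but generally not under the second (Chamberlain, 1987).

Theorem 2(iv) concerns a parameter fixed before the data are seen. The next result shows that this qualification is needed, and that adaptation to $k$ costs nothing.

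**Theorem 4.** *In Model I, under Assumption 1, $R_n(\hat\beta^{\rm ST})\sim\mathcal C_k^*r_n^2$ for every $k\in(1,2)$.*

Program (3) does not involve $k$ and is scale equivariant. One estimator is therefore asymptotically minimax, with the exact constant, for every $k\in(1,2)$ and every moment bound.

### 3.4 Oracle Properties

We call $\beta$ a stationary point of (2) if $-\nabla_j\mathcal L_\alpha(\beta)=\rho_\lambda'(\beta_j)$ whenever $\beta_j\neq0$, and $|\nabla_j\mathcal L_\alpha(\beta)|\le\lambda$ otherwise.

**Theorem 5.** *Suppose Assumptions 1–3 hold, in either model, and $\alpha/L\to a\in(0,\infty)$. Suppose also that*
$$s\log p\ll n,\qquad r_n\Big(1+\frac{\log p}{N}\Big)\ll\lambda\ll\frac{L}{\sqrt s},\qquad b_n\ge(\delta+1)\lambda .$$
*Fix $M>0$. With probability tending to one uniformly over the model, $\hat\beta^{\mathcal O}$ is the unique global minimizer of (2). It is also the only stationary point with $\|\beta-\beta^*\|_2\le M\sqrt s\lambda$ and $\|\beta-\beta^*\|_1\le Ms\lambda$. Consequently, the PRAM estimator satisfies $R_n/r_n^2\to\mathcal C_k(\psi,a)$.*

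By (1), a suitable $\lambda$ exists whenever $s^{3/2}+s\log p\ll n$. Under the conditions of Theorem 5 and for $k\ge5/4$, the Cauchy loss with MCP, tuned as in Theorem 2(ii), is asymptotically minimax in Model I without knowledge of $S$. The Huber loss with MCP is not, for any value of $a$.

## 4 Implementation of the estimators

When $k$ and the moment bound $\sigma^k$ are known, one takes $\alpha=a\sigma(nm^2/s)^{1/k}$ with the value of $a$ in Theorem 2. For the Cauchy loss this is
$$\alpha=\sigma\Big(\frac{2-k}{2k-2}\Big)^{1/k-1/2}\Big(\frac{nm^2}{s}\Big)^{1/k}.$$
When they are unknown, program (3) can be used in Model I. Splitting $\omega$ into its positive and negative parts turns it into a convex quadratic program. If $p>s$, it can be applied to a selected set $\hat S$. Theorem 4 remains valid whenever $P(\hat S=S)\to1$ uniformly.

## 5 Discussion

With infinite-variance errors, the approximating loss affects the leading constant. If the parameter is preassigned, the Cauchy loss is optimal for most values of $k$ and the Huber loss for none. If the parameter solves (4), the Huber loss becomes exactly minimax in Model I.

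Some questions remain. Criterion (6) decides optimality for any given $k$, but we have not resolved it for the Cauchy loss on $[4-2\sqrt2,5/4)$ or for Tukey's loss on $(12/7,19/10)$. We have not found the constant over all estimators in Model II. The results are asymptotic, and our remainder bounds in Model I decay only logarithmically. We report no numerical study. The simulations of Luo and Gao use finite-variance errors, so they motivate our question but do not test our formulas.

## Appendix

All $o_p$ and $O_p$ statements are made along an arbitrary sequence of laws in the model. This is equivalent to uniformity over the model.

For Theorems 1, 3 and 4 we may take $p=s$, $\Sigma=I$ and $b_n=0$, for the following reasons.

- The estimators $\hat\beta^{\mathcal O}$ and $\hat\beta^{\rm ST}$ use only $(x_S,y)$ and are equivariant under whitening of $x_S$.
- A model for $(x_S,y)$ extends to one for $(x,y)$ by drawing the other covariates from their known conditional law given $x_S$. These covariates carry no information.
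- The bound $b_n$ is met by adding a known vector supported on $S$ to $\beta^*$.

### A. Establishing the local curvature

**Lemma 1.** *Let $K\ge s$ be an integer. Put $K'=\min(K,p)$ and $D=K'+\log\binom p{K'}$, and suppose $D\ll n$. Write $\|v\|_{(K)}=\|v\|_2+\|v\|_1/\sqrt K$. With probability tending to one, the following hold.*

*(i) For all nonempty $J\subset\{1,\dots,n\}$ and all $K$-sparse $v$,*
$$\sum_{i\in J}(x_i^Tv)^2\le C\{D+|J|\log(en/|J|)\}\|v\|_2^2 .$$

*(ii) For all $v,v'$, and all weights $w_i$ bounded by a given constant with $n^{-1}\sum_i|w_i-1|\le\eta\le1$,*
$$\Big|v^T\Big(\frac1n\sum_iw_ix_ix_i^T-\Sigma\Big)v'\Big|\le C\big(\sqrt{D/n}+\sqrt\eta\big)\|v\|_{(K)}\|v'\|_{(K)} .$$

*(iii) If $\|v\|_{(K)}\le3\|v\|_2$, then for all $\alpha>0$,*
$$\frac1n\sum_i\min\{(x_i^Tv)^2,\alpha^2\}\ge c\min(\|v\|_2^2,\alpha^2),\qquad\frac1n\sum_i|x_i^Tv|\ge c\|v\|_2 .$$

*Proof.* Let $A$ be an $l\times d$ matrix with independent, centred, isotropic rows of bounded sub-Gaussian norm. Then
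$$\|A^TA-lI\|\le C\{\sqrt{l(d+t)}+d+t\}$$
with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.6.1 and its proof). We apply this to whitened submatrices of the design.

Take $t=2D+2l\log(en/l)$, and use a union bound over supports and over sets $J$ of each size $l$. This gives (i).

Take $l=n$ and $t=3D$, and use a union bound over pairs of supports. This gives (ii) for unit weights and $K$-sparse vectors, with Euclidean norms on the right. For general weights, the vector $(|w_i-1|/C)_i$ is a convex combination of indicators of sets of size at most $\lceil\eta n\rceil$. Part (i), the Cauchy–Schwarz inequality and the bound $l\log(en/l)\le2\sqrt{ln}$ then give the same conclusion for such weights. Finally, sort the coordinates of any $v$ by magnitude and cut them into blocks of size $K$. This writes $v$ as a sum of $K$-sparse vectors whose Euclidean norms add to at most $\|v\|_{(K)}$. Part (ii) follows by bilinearity.

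For (iii), let $\|v\|_2=1$. By (ii), $n^{-1}\sum_i(x_i^Tv)^2\le C$. The weights $w_i=1\{|x_i^Tv|\le M\}$ therefore have $\eta\le C/M^2$. For a large constant $M$, part (ii) gives
$$\frac1n\sum_i\min\{(x_i^Tv)^2,M^2\}\ge k_l/2 .$$
Now use $\min(z^2,\alpha^2)\ge\min(1,\alpha^2/M^2)\min(z^2,M^2)$ and $|z|\ge\min(z^2,M^2)/M$. $\square$

Assumption 3 implies
$$c\min(u^2,\alpha^2)\le\ell_\alpha(u)\le C\min(u^2,\alpha|u|).$$
Hence, for any $\beta^0$ and $\beta^1$,
$$\frac1n\sum_i\min\{(x_i^T(\beta^1-\beta^0))^2,\alpha^2\}\le C\{\mathcal L_\alpha(\beta^0)+\mathcal L_\alpha(\beta^1)\}.\tag{7}$$
Let $w_i$ be the difference quotient of $\psi_\alpha$ between the two $i$th residuals, with $w_i=1$ if they coincide. Then
$$\nabla\mathcal L_\alpha(\beta^1)-\nabla\mathcal L_\alpha(\beta^0)=Q(\beta^1-\beta^0),\qquad Q=\frac1n\sum_iw_ix_ix_i^T,\tag{8}$$
where $|w_i|\le C$ and $|w_i-1|\le C(|y_i-x_i^T\beta^0|+|y_i-x_i^T\beta^1|)/\alpha$.

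**Lemma 2.** *Let $p=s$ and $\Sigma=I$. Let $\alpha,\beta^0,\beta^1$ be possibly random, with $n^{-1}\sum_i|y_i-x_i^T\beta^0|=o_p(\alpha)$.*

*(i) If $\|\beta^1-\beta^0\|_2=o_p(\alpha)$, then $\|Q-I\|=o_p(1)$ in (8).*

*(ii) With probability tending to one, $\hat\beta^{\mathcal O}$ exists, and*
$$\hat\beta^{\mathcal O}-\beta^0=-(I+o_p(1))\nabla\mathcal L_\alpha(\beta^0).$$

*Proof.* Use Lemma 1 with $K=D=s$, so that $\|v\|_{(K)}\le2\|v\|_2$ for all $v$. The weights in (8) satisfy $n^{-1}\sum_i|w_i-1|=o_p(1)$, and Lemma 1(ii) gives (i).

Next, $\mathcal L_\alpha(\beta^0)=o_p(\alpha^2)$. By (7) and Lemma 1(iii), the set $\{\beta:\mathcal L_\alpha(\beta)\le\mathcal L_\alpha(\beta^0)\}$ lies in a ball of radius $o_p(\alpha)$ around $\beta^0$. Minimizers therefore exist and lie in this ball. The gradient vanishes at each of them, so (i) gives (ii). $\square$

### B. Proofs

The proof of Theorem 1 uses two further lemmas. The first bounds the gradient at $\beta^*$. Put $U=\epsilon/L$ and
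$$G_a=\frac Ln\sum_ix_i\psi_a(U_i)=-\nabla\mathcal L_{aL}(\beta^*),$$
$$B(a)=L^kE|U-\psi_a(U)|,\qquad V(a)=L^kE\psi_a(U)^2 .$$

**Lemma 3.** *Let $p=s$ and $\Sigma=I$, and let $a$ be nonrandom and stay in a compact subset of $(0,\infty)$. In both models,*
$$\|G_a\|_2^2/r_n^2\le\mathcal C_k(\psi,a)+o_p(1).$$
*In Model I we also have $\|G_a\|_2^2/r_n^2\le B(a)^2+V(a)+o_p(1)$.*

*Proof.* We have $B=E[|\epsilon|^k\,|U-\psi_a(U)|/|U|^k]$ and $V=E[|\epsilon|^k\,\psi_a(U)^2/|U|^k]$, where the ratios are read as zero at $U=0$. Since $E|\epsilon|^k\le1$, the Cauchy–Schwarz inequality gives
$$B^2+V\le\mathcal C_k(\psi,a).\tag{9}$$

Consider Model I, and put $m'=\sqrt{2\log L^k}$. Then $m'\sim m$ and $1\ll m'\ll\sqrt s$. Let $z=v^Tx$ for a unit vector $v$. Gaussian concentration gives, for each fixed $r\ge1$,
$$E(|z|-m')_+^r+E(\|x\|_2-\sqrt s-m')_+^r\le Ce^{-m'^2/2}=CL^{-k}.\tag{10}$$
We have $EzU=0$ and $|U-\psi_a(U)|\le C|U|$. Write $|z|\le m'+(|z|-m')_+$, and apply Hölder's inequality and (10) with $r=k/(k-1)$. This gives
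$$|Ez\psi_a(U)|\le m'L^{-k}B+CL^{-1}L^{-(k-1)}=L^{-k}(m'B+C).\tag{11}$$
Thus $\|EG_a\|_2\le r_n(B+o(1))$.

The function $\psi_a$ is bounded, and $E|\psi_a(U)|^r\le CL^{-k}$ for $r=2,4$. The same splitting of $|z|$ and $\|x\|_2$, with Minkowski's inequality and (10), gives
$$\begin{aligned}E\|x\|_2^2\psi_a(U)^2&\le sL^{-k}(V+o(1)),\\ E\|x\|_2^4\psi_a(U)^4&\le Cs^2L^{-k},\\ Ez^2\psi_a(U)^2&\le Cm^2L^{-k}.\end{aligned}\tag{12}$$

In Model II, (12) is immediate from $\|x\|_2^2=s$ and the conditional moment bound. Define $B_x$ and $V_x$ in the same way as $B$ and $V$, but conditionally on $x$. They satisfy (9), and $V=EV_x$. Bessel's inequality gives $\|EG_a\|_2^2\le r_n^2EB_x^2$.

It remains to prove concentration. Write $G_a-EG_a=\sum_i\zeta_i$ with independent centred terms, and let $\Gamma$ be the covariance matrix of $G_a$. By (1) and (12), in both models,
$$\operatorname{tr}\Gamma\le r_n^2(V+o(1)),\qquad\|\Gamma\|\le Cr_n^2/N,\qquad nE\|\zeta_1\|_2^4\le Cr_n^4/N .$$
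Expand
$$\|G_a\|_2^2=\|EG_a\|_2^2+2\sum_i\zeta_i^TEG_a+\sum_i\|\zeta_i\|_2^2+\sum_{i\ne j}\zeta_i^T\zeta_j .$$
The three random terms have variances at most $4\|EG_a\|_2^2\|\Gamma\|$, $nE\|\zeta_1\|_2^4$ and $2\|\Gamma\|\operatorname{tr}\Gamma$. Each of these is $O(r_n^4/N)$. Hence
$$\|G_a\|_2^2=\|EG_a\|_2^2+\operatorname{tr}\Gamma+o_p(r_n^2),$$
and both claims follow. $\square$

The second lemma describes the least favourable laws. Fix $u>0$ and put $\pi=(uL)^{-k}$. Let $\theta$ be a unit vector and $z=\theta^Tx$.

- In Model I, let $\xi=1\{|z|\ge t\}$, where $P(|z|\ge t)=\pi$.
- In Model II, let $\theta$ be the first coordinate vector, and let $\xi$ be Bernoulli$(\pi)$ and independent of $x$.

Put $d_n=uL\,E(|z|\xi)$ and $H=(1-d_n)uL$. Let $P_\theta$ be the law of the sample when
$$y=H\xi\operatorname{sign}(z).$$

**Lemma 4.** *For large $n$, the law $P_\theta$ belongs to the model, with $\beta^*=\varrho\theta$ and $\varrho\sim u^{1-k}r_n$. Let $N_1=\sum_i\xi_i$ and $T=\sum_i\operatorname{sign}(y_i)x_i$. Under $P_\theta$, each of the ratios*
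$$\frac{N_1}{u^{-k}N},\qquad\frac{\theta^TT}{mN_1},\qquad\frac{\|T-\theta\theta^TT\|_2^2}{sN_1}$$
*tends to one in probability.*

*Proof.* In Model I, the Gaussian tail gives $t\sim m$ and $E(|z|-t\mid\xi=1)\to0$. In Model II, $|z|=m=1$. Thus $d_n\sim uL\pi m=u^{1-k}r_n\to0$ in both cases.

Let $\varrho=(1-d_n)d_n$. Then $E(xy)=\varrho\theta$, and in Model II also $E(y\mid x)=\varrho z$. The error $\epsilon=y-\varrho z$ satisfies
$$(E|\epsilon|^k)^{1/k}\le H\pi^{1/k}+\varrho=1-d_n^2\le1 .$$
In Model II the same bound holds conditionally on $x$.

The first ratio converges because $N_1$ is binomial with mean $u^{-k}N\to\infty$. The second converges because $\theta^TT=\sum_i|z_i|\xi_i$. For the third, condition on all $(z_i,\xi_i)$. The $s-1$ coordinates of $T$ orthogonal to $\theta$ are then independent, with second moment $N_1$ and fourth moment at most $3N_1^2$. Chebyshev's inequality completes the proof. $\square$

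**Proof of Theorem 1.** For $0<a<\infty$, the upper bound follows from Lemma 2(ii) with $\beta^0=\beta^*$, Lemma 3, and the continuity of (5) in $a$.

For the lower bound, let $a\in[0,\infty]$, and put $\psi_0(u)=0$ and $\psi_\infty(u)=u$. Under $P_\theta$ we have $n^{-1}\sum_i|y_i|=O_p(L^{1-k})=o_p(\alpha)$. Lemma 2(ii) therefore applies with $\beta^0=0$, and gives
$$\hat\beta^{\mathcal O}=(I+o_p(1))\,\psi_\alpha(H)\,T/n .$$
Here $\psi_\alpha(H)/L\to\psi_a(u)$. By Lemma 4 and (1), the vector $LT/(nr_n)$ has component $u^{-k}+o_p(1)$ along $\theta$. Its orthogonal part has squared norm $u^{-k}+o_p(1)$. Consequently,
$$\frac{\|\hat\beta^{\mathcal O}-\beta^*\|_2^2}{r_n^2}\longrightarrow\frac{(u-\psi_a(u))^2}{u^{2k}}+\frac{\psi_a(u)^2}{u^k}$$
in probability. Now take the supremum over $u$. It is infinite when $a$ is $0$ or $\infty$. $\square$

**Proof of Theorem 2.** Completing the square shows that the expression in braces in (5) equals
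$$\frac{u^{2-k}}{1+u^k}+\frac{1+u^k}{u^{2k}}\Big(\psi_a(u)-\frac u{1+u^k}\Big)^2 .$$
The first term has maximum $\mathcal C_k^*$, attained at $u_*$. This proves the lower bound, criterion (6) and part (i). It also shows that equality forces $\psi_a(u_*)=\gamma u_*$. This equation determines $a$ for each of the three named losses, and we now fix that value.

Put $q=1-\gamma$, so that $kq=2-k$ and $k=2/(1+q)$. Write $u=u_*t$ and $W(t)=\psi_a(u)/u$. Dividing the expression in (5) by $\mathcal C_k^*=\gamma u_*^{2-k}$, we see that the loss is optimal exactly when
$$\Phi:=\frac{(1-W(t))^2}{q}\,t^{2-2k}+\frac{W(t)^2}{\gamma}\,t^{2-k}\le1\quad\text{for all }t>0 .$$
At $t=1$ we have $W=\gamma$ and $\Phi=1$.

*Huber loss.* Here $W(t)=\min(1,\gamma/t)$. At $t=\gamma$ we get $\Phi=\gamma^{1-k}>1$. This proves (iv).

*Cauchy loss.* Here $W(t)=\gamma/(\gamma+qt^2)$. Put $w=2\log t$, $\Lambda(w)=\log(\gamma+qe^w)$ and $h=2-k/2=(1+2q)/(1+q)>1$. Then
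$$\log\Phi=(1-k/2)w+\Lambda(hw)-2\Lambda(w).$$
This function and its first derivative vanish at $w=0$. Its second derivative there is $(h^2-2)\gamma q$, which is positive if $k<4-2\sqrt2$. This proves the negative claim in (ii).

The function $\Lambda''$ is a logistic density, so it is log-concave and at most $1/4$. Also $\Lambda''(0)=\gamma q$. It follows that
$$\Lambda''(w)\ge\Lambda''(hw)^{1/h}(\gamma q)^{1-1/h}\ge\Lambda''(hw)(4\gamma q)^{1-1/h}.$$
Hence $\log\Phi$ is concave in $w$, and so nonpositive, provided that $h^2(4\gamma q)^{-(1-1/h)}\le2$. Since $1-1/h=q/(1+2q)$, Bernoulli's inequality bounds the left side by
$$\Big(\frac{1+2q}{1+q}\Big)^2\Big\{1+\frac{(1-2q)^2}{4(1-q)(1+2q)}\Big\}.$$
On the intervals $(0,\frac14]$, $[\frac14,\frac12]$ and $[\frac12,\frac35]$, this is at most $\frac{36}{25}\cdot\frac54$, $\frac{16}{9}\cdot\frac{17}{16}$ and $\frac{121}{64}\cdot\frac{89}{88}$, respectively. All three numbers are below 2. Since $q\le3/5$ is equivalent to $k\ge5/4$, part (ii) follows.

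*Tukey's loss.* Here $W(t)=(1-bt^2)_+^2$ with $b=1-\sqrt\gamma>q/2$. At $t^2=1/b$,
$$\Phi=b^{k-1}/q>\big(q^{2q}2^{1-q}\big)^{-1/(1+q)} .$$
The right side exceeds one if $2q\log(1/q)/(1-q)>\log2$. The left side of this last inequality increases with $q$, and the inequality holds at $q=1/6$ because $6^2>2^5$. The loss is therefore not optimal for $q\ge1/6$, that is, for $k\le12/7$.

Now let $A=2-k\le0.1$. Then $A=kb(2-b)$, so $A/4\le b<0.8A$. In the variable $v=bt^2$, the function $\Phi$ decreases on $[1,\infty)$. For $v\le1$,
$$\Phi=\frac{v(2-v)^2}{2-b}\Big(\frac vb\Big)^A+\frac{(1-v)^4}{\gamma}\Big(\frac vb\Big)^{A/2}.$$
On $(0,1)$ its derivative has the sign of
$$g(v)=f(v)+\frac A{2v}-\frac A2-4,\qquad f(v)=\frac{\gamma}{2-b}\Big(\frac vb\Big)^{A/2}\frac{(2-v)\{2+2A-(3+A)v\}}{(1-v)^3}.$$
Substitution gives $g(b)=\frac{2-b}{1-b}(1-k+k\gamma/2)=0$.

First let $v\le1/4$. Then $\gamma/(2-b)\le1/2$ and $(v/b)^{A/2}\le A^{-A/2}<1.123$. The last factor of $f$ is at most $(2-v)(2.2-3.1v)/(1-v)^3$, which increases on $[0,1/4]$ to a value below $5.912$. Thus $f<3.32$. It follows that $g<3.32+0.625-4<0$ on $[0.8A,1/4]$. For $v\le0.8A\le0.08$,
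$$\frac{vf'(v)}{f(v)}\le0.05+v\Big(\frac3{0.92}-\frac12-\frac{3.1}{2.2}\Big)<0.16 .$$
Therefore $v^2g'(v)\le0.8A\cdot0.16\cdot3.32-A/2<0$ on this range. So $g$ is positive on $(0,b)$ and negative on $(b,1/4]$. Hence $\Phi\le1$ on $(0,1/4]$.

Next let $1/4\le v\le1$, and put $w=1-v\le3/4$. We have $(v/b)^A\le(4/A)^A<1.447$, $2-b>1.973$ and $\gamma\ge18/19$. Therefore
$$\Phi\le0.74(1+w-w^2-w^3)+1.28w^4\le0.74+0.74w-0.575w^2<0.98 .$$
This proves (iii). $\square$

**Proof of Theorem 3.** The upper bound follows from Theorems 1 and 2(i). For the lower bound we use a change of measure of the kind found in strong converses for lossy coding (see Kostina and Verdú, 2013).

Take the laws $P_\theta$ with $u=u_*$, let $\theta$ be uniform on the unit sphere, and put $\kappa=u_*^{-k}$. The number $\varrho$ and the marginal law of $y$ do not depend on $\theta$. Let $P_0$ be the law of the sample under which $x$ and $y$ have these marginals and are independent.

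Under $P_\theta$, the response is a function of $x$. Since $\log(2/\pi)\sim m^2/2$, Lemma 4 shows that under $P_\theta$,
$$\log\frac{dP_\theta}{dP_0}=N_1\log\frac2\pi-(n-N_1)\log(1-\pi)=\frac{\kappa s}2+o_p(s).$$
Let $Z=T/\sqrt{N_1}$. Under $P_0$, given responses with $N_1\ge1$, the vector $Z$ is standard normal. We may therefore define a probability measure $\bar P$, not depending on $\theta$, by
$$\frac{d\bar P}{dP_0}=(1+\kappa)^{-s/2}\exp\Big\{\frac{\kappa\|Z\|_2^2}{2(1+\kappa)}\Big\}$$
on $\{N_1\ge1\}$, with density one on $\{N_1=0\}$. Under $P_\theta$, Lemma 4 gives $\|Z\|_2^2=(1+\kappa)s+o_p(s)$. Hence, under $P_\theta$,
$$\log\frac{dP_\theta}{d\bar P}=\frac s2\log(1+\kappa)+o_p(s).\tag{13}$$
By rotation invariance, the law of the remainder does not depend on $\theta$.

Fix $0<d<d'<1/(1+\kappa)$. A ball of radius $\sqrt d$ meets the unit sphere inside a cap of angular radius $\arcsin\sqrt d$. Such a cap has probability at most $d^{(s-1)/2}$, because
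$$\int_0^{\arcsin\sqrt d}\sin^{s-2}\varphi\,\mathrm d\varphi=d^{(s-1)/2}\int_0^1\frac{w^{s-2}\,\mathrm dw}{\sqrt{1-dw^2}}\le d^{(s-1)/2}\int_0^{\pi/2}\sin^{s-2}\varphi\,\mathrm d\varphi .$$
For any estimator $\hat\beta$, let $\mathcal E_\theta=\{\|\hat\beta/\varrho-\theta\|_2^2\le d\}$. By Fubini's theorem, the average of $\bar P(\mathcal E_\theta)$ over $\theta$ is at most $d^{(s-1)/2}$. By (13), $dP_\theta/d\bar P\le(d')^{-s/2}$ with $P_\theta$-probability tending to one. The average of $P_\theta(\mathcal E_\theta)$ is thus at most
$$o(1)+(d')^{-s/2}d^{(s-1)/2}\longrightarrow0,$$
uniformly over estimators. Hence $\inf_{\hat\beta}R_n(\hat\beta)\ge d\varrho^2$ for large $n$. Letting $d$ increase to $1/(1+\kappa)$ gives
$$\liminf\ \inf_{\hat\beta}\frac{R_n(\hat\beta)}{r_n^2}\ge\frac{u_*^{2-2k}}{1+u_*^{-k}}=\mathcal C_k^* .\qquad\square$$

For Theorem 4 we need an inequality that is special to the Huber score.

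**Lemma 5.** *For the Huber score and every $a>0$,*
$$B(a)^2+V(a)\le\mathcal C_k^*+(B(a)-a)^2 .$$

*Proof.* The maximum of $(2t-1)/t^k$ over $t\ge1$ is $c_k=(2/k)\gamma^{k-1}\ge1$, attained at $t=1/\gamma$. Therefore
$$2a(|U|-a)_++\min(|U|,a)^2\le c_ka^{2-k}|U|^k .$$
Taking expectations gives
$$B^2+V-(B-a)^2=2aB+V-a^2\le c_ka^{2-k}-a^2 .$$
The right side is largest when $a^k=(1-\gamma)\gamma^{k-1}$, where it equals $\mathcal C_k^*$. $\square$

**Proof of Theorem 4.** By Theorem 3, only the upper bound is needed. Write $\Delta=\hat\beta^{\rm ST}-\beta^*$, and let $X_J$ be the matrix with rows $x_i^T$, $i\in J$. Since $\log(en/N)\le Cm^2$, Lemma 1(i) with $K=s$ gives, with probability tending to one,
$$\|X_J\|\le C\sqrt{Ms}\quad\text{whenever }|J|\le MN\text{ and }M\ge1.\tag{14}$$

*Step 1: rough bounds.* Evaluate (3) at $\beta^*$ and $\omega_i=\epsilon_i1\{|\epsilon_i|>L\}$. The value is at most
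$$L^{2-k}\sum_i|\epsilon_i|^k+\frac1N\Big(L^{1-k}\sum_i|\epsilon_i|^k\Big)^2=O_p(NL^2).$$
Both terms of (3) at the minimizer obey this bound. It follows that $\hat\alpha=O_p(L)$ and
$$\frac{\|\hat e\|_1}{n}\le\frac{\|\hat e-\hat\omega\|_2}{\sqrt n}+\frac{\|\hat\omega\|_1}{n}=O_p\big(L\sqrt{N/n}\big).$$
We also have $n^{-1}\sum_i|\epsilon_i|=O_p(1)$ and $L\sqrt{N/n}=L^{1-k/2}\to\infty$. Lemma 1(iii) now gives
$$\|\Delta\|_2=O_p\big(L\sqrt{N/n}\big)=o_p(L/m).$$

*Step 2: uniform approximations.* Fix $0<\eta<M<\infty$. Define
$$\hat B(a)=\frac1{NL}\sum_i(|\hat e_i|-aL)_+,\qquad B_n(a)=\frac1{NL}\sum_i(|\epsilon_i|-aL)_+ .$$
Let $J$ consist of the indices with $|\epsilon_i|>\eta L/2$, together with the indices of the $\lceil N\rceil$ largest values of $|x_i^T\Delta|$. Markov's inequality gives $|J|=O_p(N)$. By (14) and Step 1,
$$\|X_J\Delta\|_1\le\sqrt{|J|}\,\|X_J\|\,\|\Delta\|_2=o_p(NL).$$
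In particular, $\max_{i\notin J}|x_i^T\Delta|=o_p(L)$. With probability tending to one, both $|\epsilon_i|$ and $|\hat e_i|$ are thus at most $\eta L$ outside $J$. Consequently,
$$\sup_{a\ge\eta}|\hat B(a)-B_n(a)|=o_p(1).$$

Next, $EB_n(a)=B(a)$. The inequality of von Bahr and Esseen (1965) states that $E|\sum_iY_i|^k\le2\sum_iE|Y_i|^k$ for independent centred variables. It gives
$$E|B_n(a)-B(a)|^k\le Cn(NL)^{-k}=CN^{1-k}\to0 .$$

On $[\eta,M]$, the functions $B$, $V$, $B_n$ and $G_a/r_n$ are Lipschitz in $a$. Their constants are at most $\eta^{-k}$, $2\eta^{1-k}$, $|J|/N$ and $L\sqrt{|J|}\,\|X_J\|/(nr_n)$, respectively, and all of these are $O_p(1)$. A finite grid therefore makes the last convergence and Lemma 3 uniform on $[\eta,M]$.

Put $\bar a=\max(\hat\alpha/L,\eta)$. Since $\bar a=O_p(1)$ and $M$ is arbitrary, Lemma 5 yields
$$\|G_{\bar a}\|_2^2/r_n^2\le\mathcal C_k^*+(\hat B(\bar a)-\bar a)^2+o_p(1).\tag{15}$$

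*Step 3: the optimality conditions.* If $\hat\alpha\ge\eta L$, then (4) gives $\hat B(\bar a)=\bar a$ and $\nabla\mathcal L_{\bar aL}(\hat\beta^{\rm ST})=0$.

Otherwise $\bar a=\eta$, and (4) gives $0\le\hat B(\bar a)\le\eta$. In this case the vector with entries
$$\{\psi_{\eta L}(\hat e_i)-\psi_{\hat\alpha}(\hat e_i)\}/(\eta L)$$
has $\ell_\infty$ norm at most one and, by (4), $\ell_1$ norm at most $N$. It is thus a convex combination of signed indicators of sets of size at most $\lceil N\rceil$. By (4), (14) and (1),
$$\|\nabla\mathcal L_{\bar aL}(\hat\beta^{\rm ST})\|_2\le C\eta L\sqrt{Ns}/n=C\eta r_n,$$
where $C$ does not depend on $\eta$.

In both cases, apply Lemma 2(i) with $\alpha=\bar aL$, $\beta^0=\beta^*$ and $\beta^1=\hat\beta^{\rm ST}$. Together with (15), it gives
$$\|\Delta\|_2/r_n\le\sqrt{\mathcal C_k^*+\eta^2}+C\eta+o_p(1).$$
Since $\eta$ is arbitrary, the proof is complete. $\square$

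**Proof of Theorem 5.** The comparison of stationary points follows the approach of Loh (2017). The use of a concave penalty to localize global minimizers follows Zhang and Zhang (2012). In this proof, $a$ stands for $\alpha/L$.

*Step 1: the gradient at $\beta^*$.* Let $\zeta=x_j\psi_a(U)/m$, where $x_j$ is the $j$th coordinate of $x$. Then
$$|E\zeta|+E\zeta^2e^{|\zeta|}\le CL^{-k}.$$
In Model II this is immediate. In Model I, the first term is bounded as in (11). For the second term, the event $|x_j|\le2\sqrt{k_u}\,m'$ contributes at most $CE\psi_a(U)^2$. Its complement contributes at most $Ce^{-m'^2}$, by the Cauchy–Schwarz inequality.

Hence $Ee^{\pm\zeta}\le\exp(CL^{-k})$. Markov's inequality and a union bound show that, with probability at least $1-2/p$,
$$\|\nabla\mathcal L_\alpha(\beta^*)\|_\infty\le\frac{Lm}n(CN+2\log p)=r_n\Big(C+\frac{2\log p}N\Big)=o(\lambda).$$

*Step 2: a region of curvature.* Put $E_n=L^{2-k}+s\lambda^2$. By (1) and the assumptions, $E_n/\lambda^2\ll n/\log p$ and $E_n\ll L^2$. We can therefore choose integers $K$ with
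$$E_n/\lambda^2\ll K\ll\min(n/\log p,\ L^2/\lambda^2).$$
Lemma 1 applies with this $K$. Let
$$\mathcal B=\{\beta:\|\beta-\beta^*\|_{(K)}\le\lambda\sqrt K\}.$$
Since $s\ll K$, this set eventually contains the neighbourhood in the theorem. Uniformly on $\mathcal B$, the mean absolute residual is $O_p(1+\lambda\sqrt K)=o_p(\alpha)$. For all $\beta^0,\beta^1\in\mathcal B$, the matrix in (8) thus satisfies
$$|v^T(Q-\Sigma)v'|\le\eta_n\|v\|_{(K)}\|v'\|_{(K)},\tag{16}$$
with a common $\eta_n=o_p(1)$.

*Step 3: stationary points in $\mathcal B$.* By Lemmas 2 and 3, $\|\hat\beta^{\mathcal O}-\beta^*\|_2=O_p(r_n)=o_p(\lambda)$. With probability tending to one, $\hat\beta^{\mathcal O}$ therefore lies in $\mathcal B$, and $|\hat\beta^{\mathcal O}_j|>\delta\lambda$ for $j\in S$. Its gradient vanishes on $S$. By Step 1 and (16), all other entries of its gradient are at most $\lambda/2$ in absolute value. So $\hat\beta^{\mathcal O}$ is stationary.

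Let $\tilde\beta\in\mathcal B$ be any stationary point, and put $v=\tilde\beta-\hat\beta^{\mathcal O}$. Convexity of $\rho_\lambda(t)+\mu t^2/2$ gives
$$v_j\nabla_j\mathcal L_\alpha(\tilde\beta)\le\mu v_j^2-\lambda|v_j|\,1\{j\notin S\}.$$
Hence
$$v^TQv\le\mu\|v\|_2^2-\tfrac12\lambda\|v_{S^c}\|_1 .$$
Since $\|v_{S^c}\|_1\le\lambda K$, we also have $\|v\|_{(K)}^2\le8\|v\|_2^2+2\lambda\|v_{S^c}\|_1$. By (16),
$$(k_l-\mu-8\eta_n)\|v\|_2^2+(\tfrac12-2\eta_n)\lambda\|v_{S^c}\|_1\le0 .$$
Thus $v=0$.

*Step 4: global minimizers.* Assumption 2 gives $c\min(\lambda|t|,\lambda^2)\le\rho_\lambda(t)\le\delta\lambda^2$. Also $\ell_\alpha(u)\le C\alpha^{2-k}|u|^k$. The objective (2) at $\beta^*$ is therefore $O_p(E_n)=o_p(\lambda^2K)$.

Let $\beta$ have objective value no larger than that of $\beta^*$, and put $\Delta=\beta-\beta^*$. The lower bound on the penalty shows that $J=S\cup\{j:|\beta_j|>\lambda\}$ has at most $K$ elements, and that $\|\Delta_{J^c}\|_1=o_p(\lambda K)$. Consequently, uniformly over such $\beta$,
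$$\|\Delta\|_{(K)}\le2\|\Delta\|_2+o_p(\lambda\sqrt K).$$
If $\beta\notin\mathcal B$, this implies $\lambda\sqrt K<\|\Delta\|_{(K)}\le3\|\Delta\|_2$. Lemma 1(iii) and (7) then give $c\lambda^2K\le o_p(\lambda^2K)$, which fails with probability tending to one.

The sublevel set is thus contained in the compact set $\mathcal B$. A global minimizer exists, and every global minimizer is a stationary point in $\mathcal B$. By Step 3 it equals $\hat\beta^{\mathcal O}$. The last assertion of the theorem follows from Theorem 1, whose limit does not depend on $\tau$. $\square$

## References

Adomaityte, U., Defilippis, L., Loureiro, B. and Sicuro, G. (2023). High-dimensional robust regression under heavy-tailed data: asymptotics and universality. arXiv:2309.16476.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci. USA* 110, 14563–14568.

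Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* 48, 1148–1185.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

Fan, J., Li, Q. and Wang, Y. (2017). Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. *J. R. Stat. Soc. B* 79, 247–265.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Kostina, V. and Verdú, S. (2013). Lossy joint source-channel coding in the finite blocklength regime. *IEEE Trans. Inform. Theory* 59, 2545–2575.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* 45, 866–896.

Luo, B. and Gao, X. (2019). High-dimensional robust approximated M-estimators for mean regression with asymmetric data. arXiv:1910.09493.

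Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.* 106, 626–639.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115, 254–265.

Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Wang, L., Zheng, C., Zhou, W. and Zhou, W.-X. (2021). A new principle for tuning-free Huber regression. *Statist. Sinica* 31, 2153–2177.

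Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* 27, 576–593.

Zhou, J., Venkataramanan, R. and Zou, H. (2026). Precise asymptotics for dense high-dimensional Huber regression under heteroscedasticity. arXiv:2610.20798.
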